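\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hn}{\hat{\nu}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp Subsampling Rates for Local Linear Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local linear forests use the weights of an honest random forest in a local ridge regression. Friedberg, Tibshirani, Athey and Wager gave a central limit theorem for this estimator under a high-level assumption on the weighted design. We prove such a theorem without that assumption, and more than double the constant that governs its rate of convergence. The result also covers boundary points, non-uniform designs, finitely many trees, and local polynomials of any degree. The admissible subsample sizes are set by the fourth moment of the leaf diameter, although curvature bias would suggest the second. We show that in all sufficiently large dimensions this range cannot be enlarged, whatever the ridge penalty. We also prove that a sandwich formula gives valid confidence intervals, and that controlling leaf shape brings their length arbitrarily close, in exponent, to the minimax rate.
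\end{abstract}

\section{Introduction}

Local linear forests \citep{ftaw} estimate a regression function $\mu(x)=\E[Y\mid X=x]$ at a point $x_0\in[0,1]^d$ in two steps. A random forest assigns a weight $\alpha_i$ to each of $n$ training examples, and $\hat\mu(x_0)$ is then the intercept in the problem
\begin{equation}\label{eq:llf}
\min_{\mu,\theta}\ \sum_{i=1}^n\alpha_i\big(Y_i-\mu-\theta'(X_i-x_0)\big)^2+\lambda|\theta|^2 .
\end{equation}
When the trees are grown on subsamples of size $s=n^\beta$, the variance is about $s/n$. Confidence intervals therefore become shorter as $\beta$ decreases, until the bias takes over. This paper asks how small $\beta$ can be.

Suppose that each split leaves a fraction at least $\omega$ of the points on either side, and uses each variable with probability at least $p=\pi/d$. Theorem 1 of \citet{ftaw} states that, if $\mu$ has a Lipschitz gradient and $\omega\le0.2$, then $\hat\mu(x_0)$ is asymptotically normal and centered when
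\begin{equation}\label{eq:old}
\frac{1}{1+1.3\,p\rho}<\beta<1,\qquad \rho=\frac{\log(1-\omega)}{\log\omega}.
\end{equation}
That theorem requires a uniform design, an interior point $x_0$, and a \emph{leaf distribution assumption}. With $d_\alpha=\sum_i\alpha_i(X_i-x_0)$ and $S_\alpha=\sum_i\alpha_i(X_i-x_0)^{\otimes2}$, the assumption is that
\begin{equation}\label{eq:leaf}
1-d_\alpha'S_\alpha^{-1}d_\alpha\quad\text{stays bounded away from zero.}
\end{equation}
Its authors ask whether \eqref{eq:leaf} can be derived from the other conditions, and what can be gained from more smoothness.

Our results are stated in terms of the unique root $\kappa=\kappa(r)\in(0,r]$ of
\begin{equation}\label{eq:kappa}
p\,(1-\omega)^{r-\kappa}+(1-p)\,\omega^{-\kappa}=1,\qquad r>0 .
\end{equation}
The main one, Theorem \ref{thm:main}, gives a central limit theorem for the same estimator, without assuming \eqref{eq:leaf}, whenever
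\begin{equation}\label{eq:new}
\frac1{1+\kappa(4)}<\beta<1 .
\end{equation}
For $\omega\le0.2$ we have $\kappa(4)\ge2.64\,p\rho$, and the constant $2.64$ improves to $4$ as $\omega\to0$. For smoothness of any order $\gamma$, a local polynomial fit allows $\kappa(2\gamma)$ in place of $\kappa(4)$. Along the way we prove that \eqref{eq:leaf} always holds up to a power of $\log n$.

Theorem \ref{thm:sharp} shows that the threshold in \eqref{eq:new} is exact once $d$ is large enough in terms of $\omega$. Below it, there is a forest that meets all the conditions, including \eqref{eq:leaf}, and for which the conclusion fails with every sequence of ridge penalties. Theorem \ref{thm:ci} supplies a consistent variance estimate. Corollary \ref{cor:select} shows how a change to the trees removes the barrier.

\subsection{Related Work}

The closest work is \citet{ftaw}, which builds on the theory of honest forests in \citet{wa} and \citet{atw}. \citet{bloniarz} had earlier proved consistency of local linear regression with forest weights. We know of no later improvement of \eqref{eq:old} for this estimator; it is the rate quoted in the comparison table of \citet{zjb}.

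Faster rates are known for other forests. \citet{cku} obtain minimax rates and a Berry--Esseen theorem for debiased Mondrian forests at interior points. Their partitions do not depend on the data. \citet{zjb} balance the split directions and fit polynomials within leaves. They bound the mean squared error by $n^{-2\gamma\rho/(d+2\gamma\rho)}$, which is the minimax rate in the case $\omega=1/2$ of median splits. \citet{bps} show that nearly cubical cells are what is needed for optimal local averaging of Lipschitz functions. These results do not give a limit distribution for \eqref{eq:llf} with response-dependent splits.

Several ingredients of our proofs are borrowed. The localization of forest weights to a hyperbolic cross is the potential nearest neighbor argument of \citet{lj}, and its use to bound the H\'ajek projection from below is due to \citet{wa}. Moments of side lengths are computed for centered forests by \citet{biau} and \citet{klusowski}. We use the same kind of calculation, together with the exponential supermartingales and tilting that are standard in large deviations. The new steps are the use of the Remez inequality of \citet{bg} to control the weighted design, and the construction behind Theorem \ref{thm:sharp}.

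\section{Local Polynomial Forests}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, and put $\e_i=Y_i-\mu(X_i)$. Each tree draws $s$ indices without replacement and divides them at random into a set $\I$ of size $m=\lfloor s/2\rfloor$ and its complement $\J$. It then partitions $[0,1]^d$ by recursive axis-aligned splits, using the subsample and independent auxiliary randomness $\xi$. We call the $X_i$ with $i\in\I$ the $\I$-points, and write $N(V)$ for the number of them in a set $V$. If $L$ is the leaf containing $x_0$, the tree weights are
\[
w_i=\frac{1\{i\in\I,\ X_i\in L\}}{N(L)} .
\]
The forest weight $\alpha_i$ is the average of $w_i$ over $B$ trees, drawn independently given the data. For $B=\infty$ it is the conditional expectation of $w_i$ given the data.

Write $z=x-x_0$. For $q\ge1$, let $\Pq$ be the space of polynomials of degree at most $q$, and let $\theta(P)$ be the vector of coefficients of the non-constant monomials in $z$ of $P\in\Pq$. The local polynomial forest is
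\begin{equation}\label{eq:est}
\hat\mu(x_0)=\hat Q(x_0),\qquad
\hat Q=\argmin_{P\in\Pq}\Big\{\sum_{i=1}^n\alpha_i\big(Y_i-P(X_i)\big)^2+\lambda|\theta(P)|^2\Big\}.
\end{equation}
The case $q=1$ is \eqref{eq:llf}. The normal equations give $\hat\mu(x_0)=\sum_i\alpha_i\hat P(X_i)Y_i$, where $\hat P\in\Pq$ is defined by
\begin{equation}\label{eq:Phat}
\sum_{i=1}^n\alpha_i\hat P(X_i)P(X_i)+\lambda\,\theta(\hat P)'\theta(P)=P(x_0)\qquad\text{for all }P\in\Pq .
\end{equation}

\section{Asymptotic Theory}

Two difficulties separate \eqref{eq:est} from classical local regression. The polynomial $\hat P$ depends on the responses through the splits. In addition, the weights have no single bandwidth, since the sides of a leaf vary over powers of $s$ from tree to tree. We deal with both by working in a basis that is orthonormal for the expected penalized design. In that basis the empirical design matrix is close to the identity, and evaluation at $x_0$ has polylogarithmic norm.

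\subsection{Main Result}

Fix $k\ge1$, $\omega\in(0,1/2)$ and $p\in(0,1/d]$. We use the first two assumptions of \citet{ftaw}, in the double-sample form of \citet{wa} from which they are taken. Our $p$ is the quantity $\pi/d$ in the formulas of both papers.

\begin{assumption}[Regular Trees]\label{as:reg}
Each split leaves at least a fraction $\omega$ of the $\I$-points of the parent in each child, and each leaf has between $k$ and $2k-1$ of the $\I$-points. Given the subsample and the splits above it, a split uses each coordinate with probability at least $p$. The procedure does not depend on the ordering within $\I$ or within $\J$.
\end{assumption}

\begin{assumption}[Honest Forests]\label{as:hon}
The partition is a function of $\xi$, $(Z_i)_{i\in\J}$ and $(X_i)_{i\in\I}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $X$ have a continuous positive density on $[0,1]^d$, and let $x_0\in[0,1]^d$. Suppose that $|\mu(x)-Q_0(x)|\le M|x-x_0|^\gamma$ for some $Q_0\in\Pq$, and that $\E[|\e|^{2+\delta}\mid X]\le M$, where $M,\gamma,\delta>0$. Suppose also that $\Var[Y\mid X=x]$ is bounded away from zero near $x_0$. Grow $B$ trees, $n\le B\le\infty$, under Assumptions \ref{as:reg} and \ref{as:hon}, with $s\asymp n^\beta$ and
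\begin{equation}\label{eq:range}
\frac1{1+\kappa(2\gamma)}<\beta<1,\qquad
\lambda\asymp s^{-\eta}\,\frac sn\quad\text{for some }0<\eta<\min\{\kappa(2),1\}.
\end{equation}
Then there are a deterministic sequence $\sigma_n$ and constants $c,C>0$ such that
\[
\frac{\hat\mu(x_0)-\mu(x_0)}{\sigma_n}\Rightarrow N(0,1),\qquad
c\,(\log n)^{-d}\,\frac sn\le\sigma_n^2\le C(\log n)^{2dq}\,\frac sn .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. To compare the result with \eqref{eq:old}, note that
\begin{equation}\label{eq:klow}
\kappa(r)\ge\frac{p\,(1-(1-\omega)^r)}{\log(1/\omega)} .
\end{equation}
Indeed, the left side of \eqref{eq:kappa} increases with $\kappa$. With $y=p(1-(1-\omega)^r)$, its value at $\kappa=y/\log(1/\omega)$ is at most $e^y(1-y)\le1$. The ratio $(1-(1-\omega)^r)/|\log(1-\omega)|$ decreases in $\omega$ and tends to $r$ as $\omega\to0$. Evaluating it at $\omega=0.2$ gives $\kappa(4)\ge2.64\,p\rho$ and $\kappa(2)\ge1.6\,p\rho$ for all $\omega\le0.2$.

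The penalty of \citet{ftaw} is $\lambda\asymp s^{-0.99p\rho}(s/n)^{1/4}$. In the range \eqref{eq:old} it corresponds to $\eta=0.99p\rho-\frac34(\beta^{-1}-1)\in(0,p\rho)$, which \eqref{eq:range} allows. The case $q=1$, $\gamma=2$ of Theorem \ref{thm:main} therefore contains their theorem.

The quantity in \eqref{eq:leaf} equals $\min_\theta\sum_i\alpha_i(1+\theta'(X_i-x_0))^2$. The next result, with $q=1$, thus derives \eqref{eq:leaf} up to a logarithmic factor.

\begin{proposition}\label{prop:leaf}
Let $X$ have a continuous positive density on $[0,1]^d$, and let Assumptions \ref{as:reg} and \ref{as:hon} hold with $B\ge n$ and $s\asymp n^\beta$, $0<\beta<1$. There is $c>0$ such that, with probability tending to one,
\[
\sum_{i=1}^n\alpha_iP(X_i)^2\ge c\,(\log n)^{-2dq}\,P(x_0)^2\qquad\text{for all }P\in\Pq .
\]
\end{proposition}

\subsection{Sharpness of the Subsampling Rate}

The $r$-th moment of the leaf diameter is at most $s^{-\kappa(r)+o(1)}$ (Lemma \ref{lem:diam}). If the bias of a local linear forest were of the order of the mean squared diameter, the threshold for $\beta$ would be $1/(1+2\kappa(2))$. For $p<1$ this is smaller than the threshold in \eqref{eq:new}, because the Cauchy--Schwarz inequality applied to \eqref{eq:kappa} gives $\kappa(4)<2\kappa(2)$. Part (a) below shows that the bias can be larger than that. The reason is that the slope correction can magnify the weight of distant points in rare, elongated leaves.

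\begin{theorem}\label{thm:sharp}
For every $\omega\le0.2$ there is $p_0(\omega)>0$ with the following property. Let $X$ be uniform on $[0,1]^d$, let $x_0=(1/2,\dots,1/2)$, and let $\e$ be standard normal and independent of $X$. Take $q=1$, $k\ge1$, $B=\infty$ and $s\asymp n^\beta$, and suppose that either
\begin{enumerate}
\item[(a)] $d\ge3$, $p\le p_0(\omega)$ and $0<\beta<1/(1+\kappa(4))$; or
\item[(b)] $d\ge2$ and $0<\beta<1/(1+2\kappa(2))$.
\end{enumerate}
Then there is a forest that satisfies Assumptions \ref{as:reg} and \ref{as:hon}, and has $1-d_\alpha'S_\alpha^{-1}d_\alpha\ge1/5$ with probability tending to one, for which the following holds with some $c>0$. For every sequence $\lambda_n\ge0$, at least one of the regression functions $\mu=z_1$, $\mu=z_2$, $\mu=z_1^2$ has
\[
\limsup_{n\to\infty}\ \prob\Big(|\hat\mu(x_0)-\mu(x_0)|\ge n^{c}\sqrt{s/n}\Big)\ge\frac16 .
\]
\end{theorem}

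Since $p\le1/d$, part (a) applies to every $p$ when $d$ is large. In the remaining cases with $d\ge2$, part (b) shows that $\kappa(4)$ in \eqref{eq:new} cannot be replaced by more than $2\kappa(2)$. The ratio of these two numbers tends to one as $\omega\to0$, since \eqref{eq:kappa} then gives $\kappa(r)\sim rp\rho/(1-p)$. The proof is in Appendix \ref{app:sharp}.

\subsection{Pointwise Confidence Intervals}

Variance estimates built from squared forest weights have been used when the weights do not depend on the responses being averaged \citep{lm,cku}. Here every response may influence every weight. The usual sandwich formula,
\[
\hat\sigma_n^2=\sum_{i=1}^n\alpha_i^2\,\hat P(X_i)^2\,\big(Y_i-\hat Q(X_i)\big)^2 ,
\]
is nevertheless consistent.

\begin{theorem}\label{thm:ci}
Under the conditions of Theorem \ref{thm:main}, $\hat\sigma_n/\sigma_n\to1$ in probability. Hence $(\hat\mu(x_0)-\mu(x_0))/\hat\sigma_n\Rightarrow N(0,1)$.
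\end{theorem}

\subsection{Controlling the Leaf Shape}

For $p<1$ we have $\kappa(r)\le\log(1-p)/\log\omega$ for all $r$, so the gain from smoothness in Theorem \ref{thm:main} is bounded. This limit disappears if elongated leaves are discarded. For each pair $(\I,\J)$, grow $R$ candidate trees with independent copies of $\xi$, and keep the one whose leaf at $x_0$ has the shortest longest side. Selection among candidate trees was used by \citet{hls} with an empirical risk criterion. The value of balanced cells is the theme of \citet{zjb} and \citet{bps}.

For a cell of a tree, let $\Pi_j$ be the product of the fractions $N(\text{child})/N(\text{parent})$ over the splits along coordinate $j$ that lead to it.

\begin{corollary}\label{cor:select}
For the selected trees, Theorems \ref{thm:main} and \ref{thm:ci} hold with $\kappa(r)$ replaced by
\begin{enumerate}
\item[(a)] $rp\rho/(1-p+p\rho)$, if $R\to\infty$ at any speed;
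\item[(b)] $r/d$, if $R\ge s^{\log p/\log(1-\omega)}\log^2s$.
\end{enumerate}
Conclusion (b) also holds with $R=1$ if, in Assumption \ref{as:reg}, the random choice of coordinate is replaced by a split along a coordinate with the largest $\Pi_j$.
\end{corollary}

In case (b), every $\beta\in(d/(d+2\gamma),1)$ is allowed. This gives valid intervals of length $O_p(n^{-\gamma/(2\gamma+d)+\varepsilon})$ for any $\varepsilon>0$, with response-dependent split points and at boundary points. The exponent $\gamma/(2\gamma+d)$ is minimax \citep{stone}.

\section{Discussion}

Honesty and regularity suffice for Gaussian inference with local linear forests, and in large dimensions we have located the smallest subsampling exponent for which they do. Some questions remain. For $p>p_0(\omega)$ the exact exponent is only confined to the interval $[\kappa(4),2\kappa(2)]$, and we have not proved sharpness for $\gamma\ne2$. We have not settled whether the logarithm in Proposition \ref{prop:leaf} is needed. Finally, Theorem \ref{thm:sharp} concerns the worst forest allowed by the assumptions. A particular splitting rule, such as the residual splits of \citet{ftaw}, may admit smaller subsamples.

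\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change between occurrences. The symbol $s^{o(1)}$ denotes a positive deterministic sequence whose logarithm is $o(\log s)$. We write $P_X$ for the law of $X$, $f$ for its density, and
\[
A=\log\frac1{1-\omega},\qquad \bar A=\log\frac1\omega .
\]

\subsection{Preliminaries and Proof of Proposition \ref{prop:leaf}}

We use three published results.
\begin{itemize}
\item[(H)] A $U$-statistic of order $s$ in $n$ independent and identically distributed variables, with symmetric kernel $h$, has variance at most $(s/n)\E h^2$. Its mean squared distance from its H\'ajek projection is at most $(s/n)^2\E h^2$ \citep{hoeffding,wa}.
\item[(VC)] Take $m$ independent draws from $P_X$, and let $N(V)$ count those in $V$. For a class of sets of VC dimension $v$, with probability at least $1-8(2m+1)^ve^{-y}$, every $V$ in the class has $|N(V)-mP_X(V)|\le2\sqrt{y\max\{N(V),mP_X(V)\}}$ \citep[Theorem 5.1]{bbl}.
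\item[(R)] If $V\subset\R^d$ is a convex body, $E\subset V$ has volume $|E|>0$, and $P\in\Pq$, then $\sup_V|P|\le(4d|V|/|E|)^q\sup_E|P|$ \citep{bg}.
\end{itemize}

\paragraph{Forest averages}
For a function $g$ of $Z$, put
\[
T(g)=\sum_iw_ig(Z_i),\qquad \bar T(g)=\E_\xi T(g),\qquad \hn(g)=\sum_i\alpha_ig(Z_i),
\]
where $\E_\xi$ averages over $\xi$ only. For a tree grown on the subsample $\{1,\dots,s\}$, let $K(x)=s\,\E[w_1\mid X_1=x]\in[0,s]$. By honesty, $\E[w_1\mid Z_1]=K(X_1)/s$. Hence
\[
\nu(g):=\E[K(X)g(Z)]=\E T(g)=\E\hn(g),
\]
and $\nu$ is a probability measure. For $B=\infty$, $\hn(g)$ is a $U$-statistic whose kernel is the average of $\bar T(g)$ over divisions $(\I,\J)$. A finite $B$ adds a conditionally centered error with mean square at most $\nu(g^2)/B$. So (H) and Jensen's inequality give
\begin{equation}\label{eq:var}
\Var\hn(g)\le\V(g):=\frac sn\,\E[\bar T(g)^2]+\frac{\nu(g^2)}B\le\frac{2s}n\,\nu(g^2).
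\end{equation}
If $\E[g(Z)\mid X]=0$, honesty gives $\E[w_ig(Z_i)\mid Z_1]=0$ for $i\ne1$. Thus $\E[T(g)\mid Z_1]=K(X_1)g(Z_1)/s$, and (H) yields
\begin{equation}\label{eq:hajek}
\E\Big(\hn(g)-\frac1n\sum_{i=1}^nK(X_i)g(Z_i)\Big)^2\le\Big(\frac{s^2}{n^2}+\frac1B\Big)\nu(g^2).
\end{equation}
For $B=\infty$ we have $\alpha_i\le s/n$. For finite $B$, the number of subsamples containing $i$ is binomial with mean $Bs/n\ge s$. A Chernoff bound and a union bound show that in both cases
\begin{equation}\label{eq:maxw}
\prob\big(\max_i\alpha_i\le2s/n\big)\to1 .
\end{equation}

\paragraph{Leaf diameters}
Let $G$ be the event that every axis-aligned box $V$ with $\max\{N(V),mP_X(V)\}\ge\log^3s$ satisfies $|N(V)/(mP_X(V))-1|\le C(\log s)^{-1/2}$. By (VC) with $y=\log^2s$, the probability of $G^c$ decays faster than any power of $s$. The same holds, uniformly, given the position of one $\I$-point, by applying (VC) to the other $m-1$. Let $\diam_j(L)$ be the $j$-th side length of $L$, let $D=\max_j\diam_j(L)$, and let $\Pi_j$ refer to the cell $L$.

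\begin{lemma}\label{lem:diam}
On $G$ we have $\diam_j(L)\le s^{o(1)}\Pi_j$, however the split coordinates are chosen. Under Assumption \ref{as:reg}, for each fixed $r>0$,
\begin{equation}\label{eq:D}
\E_\xi D^r\le s^{-\kappa(r)+o(1)}\quad\text{on }G .
\end{equation}
\end{lemma}

\begin{proof}
The path to $L$ has at most $(\log s)/A$ splits. For each, let $u\in[\omega,1-\omega]$ be the fraction of $\I$-points that stay with $x_0$. Call a split large if the parent has at least $\omega^{-1}\log^3s$ of the $\I$-points. The fractions of the other splits have product at least $\omega/\log^3s$.

On $G$, a large split keeps a fraction $(1+o(1))u$ of the $P_X$-mass. If it is along $j$, it therefore multiplies the $j$-th side by at most $1-\omega\min f/(2\max f)$. Fix $\varepsilon>0$. By uniform continuity, after a bounded number $n_\varepsilon$ of such splits, $f$ varies by a factor at most $1+\varepsilon$ on each segment of the cell parallel to axis $j$. Each later large split along $j$ then multiplies that side by at most $(1+\varepsilon)^2u$. Hence
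\[
\diam_j(L)\le\omega^{-n_\varepsilon-1}(\log s)^3\,s^{2\varepsilon/A}\,\Pi_j .
\]
As $\varepsilon$ is arbitrary, the first claim follows.

Now fix the subsample and write $\kappa=\kappa(r)$. Consider $\Pi_j^r\,(N/m)^{-\kappa}$ for the successive cells on the path. A split along $j$ multiplies it by $u^{r-\kappa}\le(1-\omega)^{r-\kappa}\le1$. Any other split multiplies it by $u^{-\kappa}\le\omega^{-\kappa}$. The first case has conditional probability at least $p$, so by \eqref{eq:kappa} this is a supermartingale. Stopping at the leaf gives $\E_\xi\Pi_j^r\le(2k/m)^\kappa$. Summing over $j$ proves \eqref{eq:D}.
\end{proof}

In particular,
\begin{equation}\label{eq:mom}
\nu(|z|^r)\le s^{-\kappa(r)+o(1)} .
\end{equation}

\paragraph{The weighted design}
Let $H=\{x\in[0,1]^d:\prod_j|z_j|\le C_0(\log s)/s\}$, where $C_0$ is a large constant.

\begin{lemma}\label{lem:remez}
We have $\nu(H^c)\le1/s$ and $P_X(H)\le C(\log s)^d/s$. Moreover, with $\Lambda=C(\log s)^{2dq}$,
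\[
P(x_0)^2\le\Lambda\,\nu(P^2)\qquad\text{for all }P\in\Pq .
\]
\end{lemma}

\begin{proof}
If $X_1=x$ and $w_1>0$, then the box with opposite corners $x$ and $x_0$ lies in $L$, and so contains fewer than $2k$ of the $\I$-points. For $x\notin H$ and $C_0$ large, a binomial tail bound shows that this has probability at most $s^{-2}$. Thus $K\le1/s$ outside $H$.

Let $l=\lfloor\log_2(s/(2^dC_0\log s))\rfloor$. Consider the boxes $\{x\in\R^d:|z_j|\le2^{-l_j}\text{ for all }j\}$, where $l_1,\dots,l_d$ are nonnegative integers with sum $l$. They cover $H$: rounding each $|z_j|$ up to a power of two gives exponents with sum at least $l$, and these can then be lowered. There are at most $(l+1)^{d-1}$ boxes, each of volume $2^{d-l}$. Their total volume is thus at most $C(\log s)^d/s$.

Suppose $P(x_0)=1$, and put $E_P=H\cap\{|P|\le\varepsilon\}$. Each covering box contains $x_0$. By (R), the set $\{|P|\le\varepsilon\}$ therefore fills at most a fraction $4d\varepsilon^{1/q}$ of it. For $\varepsilon=c(\log s)^{-dq}$ with $c$ small, we obtain
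\begin{equation}\label{eq:EP}
P_X(E_P)\le\frac1{16s}.
\end{equation}
Since $K\le s$, it follows that $\nu(|P|\le\varepsilon)\le1/16+1/s$, and so $\nu(P^2)\ge\varepsilon^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:leaf}]
The sets $E_P$ with $P(x_0)=1$ form a class whose VC dimension is bounded in terms of $d$ and $q$. Apply (VC) to the full sample with $y=\log^2n$. By \eqref{eq:EP}, with probability tending to one each $E_P$ contains at most $n/(8s)+4\log^2n$ sample points. By \eqref{eq:maxw}, these have total weight at most $1/4+o(1)$. Also $\hn(H^c)\to0$ in probability, by Markov's inequality. Hence $\hn(P^2)\ge\varepsilon^2/2$ for all such $P$ at once, with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Equip $\Pq$ with the inner product $\langle P,Q\rangle=\nu(PQ)+\lambda\theta(P)'\theta(Q)$, and define $\langle P,Q\rangle_n$ in the same way with $\hn$. Let $\phi=(\phi_l)$ be a deterministic orthonormal basis for the first product. Put $e=\phi(x_0)$ and $\hat M=(\langle\phi_l,\phi_{l'}\rangle_n)$. The normal equations read $\langle\hat Q,P\rangle_n=\hn(YP)$ for all $P$, so
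\begin{equation}\label{eq:dec}
\begin{gathered}
\hat Q-Q_0=\phi'\hat M^{-1}(W+b),\\
W_l=\hn(\phi_l\e),\qquad b_l=\hn\big((\mu-Q_0)\phi_l\big)-\lambda\theta(Q_0)'\theta(\phi_l).
\end{gathered}
\end{equation}
We have $\nu(\phi_l^2)\le1$ and $|\theta(\phi_l)|\le\lambda^{-1/2}$. Every non-constant monomial is at most $|z|$ in absolute value on the cube. Together with Lemma \ref{lem:remez}, this gives
\begin{equation}\label{eq:phi}
|e|^2\le C\Lambda,\qquad|\phi(x)|^2\le C\big(\Lambda+|z|^2/\lambda\big).
\end{equation}

\paragraph{The design matrix}
By \eqref{eq:D} and \eqref{eq:phi}, $\bar T(|\phi|^2)\le s^{o(1)}(1+s^{-\kappa(2)}/\lambda)$ on $G$. The mean of $\bar T(|\phi|^2)$ is bounded, and $|\phi|^2\le C/\lambda$ everywhere, so $G^c$ is negligible. As $B\ge n$, \eqref{eq:range} gives
\begin{equation}\label{eq:Vphi}
\V(|\phi|^2)\le s^{o(1)}\Big(\frac sn+s^{\eta-\kappa(2)}\Big)+Cs^{\eta-1}\le s^{-c}.
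\end{equation}
Now $\E\hat M=I$ and $\V(\phi_l\phi_{l'})\le\V(|\phi|^2)$. By \eqref{eq:var},
\begin{equation}\label{eq:M}
\|\hat M^{-1}-I\|=O_p(s^{-c}).
\end{equation}

\paragraph{Curvature and regularization bias}
The lower bound on $\beta$ says that $s^{-\kappa(2\gamma)}\le s^{-c}s/n$. So \eqref{eq:mom} gives
\begin{equation}\label{eq:rem}
\nu\big((\mu-Q_0)^2\big)\le s^{-c}\,s/n .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E|b_l|\le\nu\big((\mu-Q_0)^2\big)^{1/2}+\sqrt\lambda\,|\theta(Q_0)|\le s^{-c}\sqrt{s/n}.
\]
Also $\E W=0$, and $\E|W|^2\le Cs/n$ by \eqref{eq:var}. Put $P_*=e'\phi$. Evaluating \eqref{eq:dec} at $x_0$ and using \eqref{eq:phi} and \eqref{eq:M}, we find
\[
\hat\mu(x_0)-\mu(x_0)=\hn(P_*\e)+O_p\big(s^{-c}\sqrt{s/n}\big).
\]
The deterministic polynomial $P_*$ satisfies $\langle P_*,P\rangle=P(x_0)$ for all $P$. Taking $P=1$ and $P=P_*$ gives $\nu(P_*)=1$ and $\nu(P_*^2)\le C\Lambda$. By \eqref{eq:hajek},
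\begin{equation}\label{eq:lin}
\hat\mu(x_0)-\mu(x_0)=\sum_{i=1}^n\zeta_i+O_p\big(s^{-c}\sqrt{s/n}\big),\qquad\zeta_i=\frac1nK(X_i)P_*(X_i)\e_i .
\end{equation}

\paragraph{The variance term}
Define $\sigma_n^2=n\E\zeta_1^2$. Since $K\le s$,
\begin{equation}\label{eq:KP}
\E[K^2P_*^2]\le Cs\Lambda,
\end{equation}
which gives the upper bound on $\sigma_n^2$. For the lower bound, let $H_0$ be the intersection of $H$ with a fixed ball around $x_0$ on which the conditional variance is bounded below. Lemma \ref{lem:remez} and \eqref{eq:mom} give $\nu(H_0^c)\le s^{-c}$. Hence
\[
\E[KP_*1_{H_0}]\ge1-\sqrt{\nu(P_*^2)\,\nu(H_0^c)}\ge\frac12 .
\]
By the Cauchy--Schwarz inequality, $\E[K^2P_*^21_{H_0}]\ge1/(4P_X(H))\ge cs/(\log s)^d$. This gives the lower bound.

\paragraph{Conclusion}
It remains to check Lyapunov's condition. If $w_1>0$, then $|X_1-x_0|\le\sqrt d\,D$. By \eqref{eq:D} and the conditional bound on $G^c$, uniformly in $x$,
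\[
K(x)|z|\le Cs\,\E[D\mid X_1=x,\ 1\in\I]\le s^{1-\kappa(2)/2+o(1)} .
\]
Since $|P_*|\le|e||\phi|$ and $n\sigma_n=s^{o(1)}\sqrt{ns}$, \eqref{eq:phi} now gives
\[
\sup_x\frac{K(x)|P_*(x)|}{n\sigma_n}\le s^{o(1)}\Big(\sqrt{s/n}+s^{(\eta-\kappa(2))/2}\Big)\le s^{-c}.
\]
Using \eqref{eq:KP},
\begin{equation}\label{eq:lyap}
\sum_{i=1}^n\E|\zeta_i/\sigma_n|^{2+\delta}\le Ms^{-c\delta}\,\frac{\E[K^2P_*^2]}{n\sigma_n^2}\to0 .
\end{equation}
Thus $\sum_i\zeta_i/\sigma_n\Rightarrow N(0,1)$. The remainder in \eqref{eq:lin} is $o_p(\sigma_n)$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Our trees ignore the responses. Given the covariates, $\hat\mu(x_0)$ is then symmetric about $\hn(\hat P\mu)$, and $\hat P$ does not depend on $\mu$. The polynomial $\hat P$ exists even when $\lambda=0$, since at least $n/s$ points have positive weight and they are almost surely in general position. All three test functions vanish at $x_0$. Apart from the bound on $1-d_\alpha'S_\alpha^{-1}d_\alpha$, it is therefore enough to prove that
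\begin{equation}\label{eq:goal}
\prob\Big(\max_{\mu\in\{z_1,z_2,z_1^2\}}|\hn(\hat P\mu)|\ge n^c\sqrt{s/n}\Big)\to1 .
\end{equation}

\paragraph{Trees that follow a plan}
A \emph{plan} is a random sequence of steps, generated from $\xi$ alone. Each step has a coordinate and a cost in $[A,\bar A]$. The coordinates are independent and identically distributed, and each value has probability at least $p$. The cost of a step is determined by the coordinates up to and including that step, and by an independent initial draw. The plan ends as soon as its total cost exceeds $\tau=\log(s/\log^4s)$. Let $\ell_j$ be $\exp(-\text{total cost of the steps with coordinate }j)$, so that $\prod_j\ell_j\asymp(\log^4s)/s$.

Some coordinates are declared \emph{oriented}. A step with coordinate $j$ and cost $v$ splits the current cell of $x_0$, which has $N$ of the $\I$-points, as follows.
\begin{itemize}
\item If $j$ has not been used before, choose a sign: positive if $j$ is oriented, and by a fair coin otherwise. Keep the $\I$-points whose $z_j$ has this sign, cutting halfway between $z_j=0$ and the nearest discarded value.
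\item Otherwise, let $N'$ be the integer in $[\omega N,(1-\omega)N]$ nearest to $e^{-v}N$. Keep the $N'$ points with the smallest $|z_j|$, cutting halfway between the last value kept and the first discarded.
\end{itemize}
In both cases $x_0$ stays with the points that are kept. Every other node with at least $2k$ of the $\I$-points is split at their median along a uniformly chosen coordinate, with a fair coin placing the middle point if there is one. If a planned split would violate Assumption \ref{as:reg}, we abandon the plan and, unless the node is already a leaf, split the same coordinate at the median. These trees satisfy Assumptions \ref{as:reg} and \ref{as:hon}. The measure $\nu$ is invariant under $z_j\mapsto-z_j$ for each unoriented $j$.

On $G$ the plan is never abandoned. To see this, argue by induction that $N\asymp m\exp(-\text{cost so far})$, so that $N\ge c\log^4s$. The first split along a coordinate then keeps a fraction $1/2+o(1)$, which is allowed, and there are at most $d$ such splits. Each of the other $O(\log s)$ splits keeps a fraction $e^{-v}(1+O(1/N))$. This completes the induction, and also shows that $\Pi_j\le C\ell_j$.

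By Lemma \ref{lem:diam}, on $G$ the points of $L$ satisfy $|z_j|\le s^{o(1)}\ell_j$ for all $j$. The set $\{\prod_j|z_j|\le1/(s\log^ds)\}$ has $P_X$-measure $O(1/(s\log s))$, so with probability tending to one it contains no $\I$-point. In that case the upper bounds for the other coordinates force $|z_j|\ge s^{-o(1)}\ell_j$ at every $\I$-point of $L$. The plan is independent of the data, and $\ell_j\ge1/s$. Hence, for each fixed multi-index $r$,
\begin{equation}\label{eq:transfer}
\nu(|z^r|)=s^{o(1)}\,\E\ell^r,\qquad\bar T(|z^r|)\le s^{o(1)}\nu(|z^r|)\quad\text{on }G .
\end{equation}

Call $g$ a \emph{scaled monomial} if it is a deterministic multiple of a fixed monomial and $\nu(g^2)\le s^{o(1)}$. For two such functions, \eqref{eq:transfer} gives $\bar T(g\tilde g)^2\le\bar T(g^2)\bar T(\tilde g^2)\le s^{o(1)}$ on $G$. Both are bounded by a power of $s$, so \eqref{eq:var} yields
\begin{equation}\label{eq:conc}
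\hn(g\tilde g)=\nu(g\tilde g)+O_p(\varepsilon_n),\qquad\varepsilon_n=s^{o(1)}\sqrt{s/n}.
\end{equation}

\paragraph{Removing the unoriented coordinates}
Write $\hat P=\sum_it_ig_i+U$. Here $g_0=1$, the other $g_i$ are scaled versions of the oriented coordinates, and $U$ is a linear combination of the unoriented ones. By symmetry, the unoriented $z_j/\nu(z_j^2)^{1/2}$ are orthonormal under $\nu$ and orthogonal to each $g_i$. Taking $P=U$ in \eqref{eq:Phat} gives $\hn(U^2)\le|\hn(U\sum_it_ig_i)|$, for any $\lambda\ge0$. With \eqref{eq:conc}, this implies $\hn(U^2)^{1/2}=O_p(\varepsilon_n|t|)$. Therefore, for each scaled monomial $g$,
\begin{equation}\label{eq:reduce}
\hn(\hat Pg)=\sum_it_i\,\nu(g_ig)+O_p(\varepsilon_n|t|).
\end{equation}
Taking $P=1$ in \eqref{eq:Phat} also gives $\hn(\hat P)=1$.

\paragraph{Part (b)}
Orient no coordinate. Give coordinate 1 probability $p$ and cost $A$. The others share the probability $1-p$ equally and have cost $\bar A$. By \eqref{eq:kappa}, the quantity $\ell_1^r(\prod_j\ell_j)^{-\kappa(r)}$, computed step by step, is a martingale. Thus $\E\ell_1^r=s^{-\kappa(r)+o(1)}$. Equation \eqref{eq:reduce} with $g=1$ gives $t_0\to1$ in probability. With $g=z_1^2$ it gives
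\[
\hn(\hat Pz_1^2)=t_0\,s^{-\kappa(2)+o(1)}+O_p(\varepsilon_n).
\]
The condition on $\beta$ says that $s^{-\kappa(2)}$ exceeds $\sqrt{s/n}$ by a power of $n$, so \eqref{eq:goal} holds. By \eqref{eq:conc}, the $\hn$-Gram matrix of $1$ and the normalized coordinates tends to the identity. Hence $d_\alpha'S_\alpha^{-1}d_\alpha\to0$ in probability.

\paragraph{A building block for part (a)}
From now on coordinates 1 and 2 are oriented and have probability $p$ each. The others share $1-2p$ equally. We say that a step has type 1, 2 or 3 accordingly, and put $(p_1,p_2,p_3)=(p,p,1-2p)$. The next lemma gives a plan whose moments are those of a single event of probability $s^{-h}$.

\begin{lemma}\label{lem:block}
Let $p$ be small enough in terms of $\omega$. Given costs $v\in[A,\bar A]^3$ and a probability vector $\tilde p$ with three positive entries, put
\[
\bar v=\sum_i\tilde p_iv_i,\qquad a_i=\frac{\tilde p_iv_i}{\bar v},\qquad h_0=\frac1{\bar v}\sum_i\tilde p_i\log\frac{\tilde p_i}{p_i}.
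\]
For each $h\ge h_0$ there is a plan such that, for all nonnegative integers $r_1,r_2$ that are not both zero,
\[
s^{-y-o(1)}\le\E[\ell_1^{r_1}\ell_2^{r_2}]\le s^{-\min\{y,p\}+o(1)},\qquad y=h+r_1a_1+r_2a_2 .
\]
\end{lemma}

\begin{proof}
The plan starts \emph{active} with probability $e^{-(h-h_0)\tau}$, and inactive otherwise. While it is active, a step of type $i$ costs $v_i$. It becomes inactive for good after the first step $l$ at which, for some $i$, the number of steps of type $i$ differs from $l\tilde p_i$ by more than $\tau^{2/3}$. While it is inactive, the costs of the three types are $(\bar A,\bar A,A)$.

The probability of any sequence of $l$ active types equals its probability under $\tilde p$, multiplied by $\exp(-l\bar vh_0+O(\tau^{2/3}))$. Under $\tilde p$, Kolmogorov's inequality shows that an active plan stays active for all of its $O(\tau)$ steps with probability tending to one. So the plan is active throughout with probability $s^{-h+o(1)}$, and then $\ell_i=s^{-a_i+o(1)}$ for $i=1,2$. This proves the lower bound.

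For an inactive step with coordinate $j$ and cost $v$, and for $i=1,2$,
\[
\E\,e^{pv-v1\{j=i\}}=p\,\omega^{1-p}+p\,\omega^{-p}+(1-2p)e^{pA}=1-p(1-\omega-A)+O(p^2).
\]
This is at most one for small $p$, because $\omega+A<1$. Consider the event that exactly $l$ steps are taken while active, and put $x=l\bar v/\tau\le1+o(1)$. This event is determined after $l$ steps and has probability at most $s^{-xh+o(1)}$. On it, the active steps contribute a factor $s^{-x(r_1a_1+r_2a_2)+o(1)}$ to $\ell_1^{r_1}\ell_2^{r_2}$. The remaining steps have total cost $(1-x)\tau+o(\tau)$. By the last display and optional stopping, their contribution has conditional mean at most $s^{-(1-x)p+o(1)}$. The product is $s^{-xy-(1-x)p+o(1)}$, uniformly in $l$. Summing over the $O(\tau)$ values of $l$ proves the upper bound.
\end{proof}

\paragraph{Three plans}
Write $\kappa=\kappa(4)$, and set
\[
p_*=pe^{-A(4-\kappa)},\qquad a=\frac{p_*A}{p_*A+(1-p_*)\bar A},
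\]
\[
g_0=1,\qquad g_1=s^{\kappa/2}z_2,\qquad g_2=s^{\kappa/2-a}z_1,\qquad g_3=s^{\kappa/2}z_1^2 .
\]
We shall make each of these functions correlate with its neighbors in the list and with no other. To a plan from Lemma \ref{lem:block}, attach the numbers
\[
\delta_0=\frac h2,\quad\delta_1=\frac{h-\kappa}2+a_2,\quad\delta_2=\frac{h-\kappa}2+a_1+a,\quad\delta_3=\frac{h-\kappa}2+2a_1 .
\]
By \eqref{eq:transfer} and the lemma, for $(i,j)\ne(0,0)$,
\begin{equation}\label{eq:delta}
s^{-\delta_i-\delta_j-o(1)}\le\nu(|g_ig_j|)\le s^{-\min\{\delta_i+\delta_j,\ p-\kappa\}+o(1)} .
\end{equation}
We claim that, for small $p$ and each $l\in\{0,1,2\}$, there is a plan with $\delta_l=\delta_{l+1}=0$ and with the other two numbers positive.

In checking this, $x\leadsto y$ means that $\bar Ax/p\to y$ as $p\to0$. None of the quantities involved depends on $d$ or $n$. From \eqref{eq:kappa},
\[
\kappa\leadsto1-e^{-4A},\qquad a\leadsto Ae^{-4A},\qquad p\leadsto\bar A .
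\]
Since $\omega\le0.2$, we have $\bar A>\max\{1,7A\}$, $\ 2A<1-e^{-4A}<4A$, and $e^{-2A}+e^{-4A}>1$. In particular $\kappa<p$ for small $p$. In each plan below, $\bar v\to\bar A$.

\emph{Plan 0.} Take $\tilde p=(p,p,1-2p)$, $h=0$ and $v=(\bar A,v_2,\bar A)$. Then $a_1\leadsto\bar A$ and $a_2\leadsto v_2$, uniformly in $v_2\in[A,\bar A]$. As $(1-e^{-4A})/2$ lies in $(A,\bar A)$, by continuity we can choose $v_2$ so that $a_2=\kappa/2$. Then $\delta_0=\delta_1=0$. Also $\delta_2,\delta_3>0$, because $a_1>\kappa$.

\emph{Plan 1.} Take $\tilde p=(pe^{-2A},\,p,\,1-p-pe^{-2A})$ and $v=(A,v_2,\bar A)$. Uniformly in $v_2$,
\[
a_1\leadsto Ae^{-2A},\qquad a_2\leadsto v_2,\qquad h_0\leadsto1-e^{-2A}-2Ae^{-2A}.
\]
As $A(e^{-2A}+e^{-4A})$ lies in $(A,\bar A)$, we can choose $v_2$ so that $a_2=a_1+a$. Put $h=\kappa-2a_1-2a$. This is allowed, since
\[
h-h_0\leadsto e^{-4A}\big(e^{2A}-1-2A\big)>0 .
\]
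Then $\delta_1=\delta_2=0$, $\ \delta_0>0$ and $\delta_3=a_1-a>0$.

\emph{Plan 2.} Take $\tilde p=(p_*,\,p\omega^{-\kappa},\,(1-2p)\omega^{-\kappa})$, which sums to one by \eqref{eq:kappa}, and $v=(A,\bar A,\bar A)$. Then $a_1=a$, $\ a_2\leadsto\bar A$ and $h_0=\kappa-4a$. The last number is positive because $\tilde p\ne(p_1,p_2,p_3)$. With $h=h_0$ we get $\delta_2=\delta_3=0$, $\ \delta_0>0$ and $\delta_1=a_2-2a>0$.

This proves the claim, and determines $p_0(\omega)$.

We can remove the absolute values in \eqref{eq:delta}. On $G$, for $j=1,2$, the $\I$-points of $L$ have $z_j\ge0$ unless $\ell_j=1$. Lemma \ref{lem:block} with $r_j$ large shows that $\prob(\ell_j=1)\le s^{-p+o(1)}$. Since all the products $|g_ig_j|$ are at most $s^\kappa$, the error is at most $s^{\kappa-p+o(1)}$. Writing $\nu_l$ for the measure $\nu$ under Plan $l$, we conclude that
\begin{equation}\label{eq:gram}
\nu_l(g_ig_j)=\begin{cases}s^{o(1)}&\text{if }i,j\in\{l,l+1\}\text{ or }i=j=0,\\ O(s^{-c})&\text{otherwise.}\end{cases}
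\end{equation}

\paragraph{Part (a)}
Let each tree choose one of the three plans uniformly, so that $\nu=(\nu_0+\nu_1+\nu_2)/3$. By \eqref{eq:gram}, the $g_i$ are scaled monomials, and
\[
\big(\nu(g_jg_i)\big)_{j=1,2,3;\ i=0,1,2}=
\begin{pmatrix}s^{o(1)}&s^{o(1)}&s^{o(1)}\\O(s^{-c})&s^{o(1)}&s^{o(1)}\\O(s^{-c})&O(s^{-c})&s^{o(1)}\end{pmatrix}.
\]
The determinant of this matrix is $s^{o(1)}$, so its inverse has norm at most $s^{o(1)}$. By \eqref{eq:reduce}, with probability tending to one,
\[
\max_{j=1,2,3}|\hn(\hat Pg_j)|\ge s^{-o(1)}|t|\qquad\text{and}\qquad1=\hn(\hat P)\le s^{o(1)}|t| .
\]
Undoing the scaling, the maximum in \eqref{eq:goal} is at least $s^{-\kappa/2-o(1)}$. The condition on $\beta$ says that this exceeds $\sqrt{s/n}$ by a power of $n$, which proves \eqref{eq:goal}.

It remains to verify the leaf distribution bound. Let $P=1+t_1g_1+t_2g_2$, where $t\in\R^2$ is now arbitrary. The cases $l=0$ and $l=2$ of \eqref{eq:gram} give $\nu((P-1)^2)\ge s^{-o(1)}|t|^2$. The case $l=1$ gives $\nu_1(P)=1+O(s^{-c}|t|)$. Use the first bound when $|t|>s^{c/2}$, and $\nu(P^2)\ge\nu_1(P)^2/3$ otherwise. This shows that $\nu(P^2)\ge1/4$ for all $t$, and then that $\nu(P^2)\ge s^{-o(1)}(1+|t|^2)$. Adding a linear function $U$ of the unoriented coordinates increases $\nu(P^2)$ by $\nu(U^2)$. By \eqref{eq:conc}, therefore, $\hn(P^2)=(1+o_p(1))\nu(P^2)$ uniformly over all affine $P$ with $P(x_0)=1$. Hence $1-d_\alpha'S_\alpha^{-1}d_\alpha\ge1/4-o_p(1)$. \qed

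\subsection{Proofs of Theorem \ref{thm:ci} and Corollary \ref{cor:select}}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
We use the notation of Appendix \ref{app:main}, in which $\hat P=e'\hat M^{-1}\phi$. By \eqref{eq:lyap} and the weak law for triangular arrays, $\sum_i\zeta_i^2/\sigma_n^2\to1$ in probability. The estimate $\hat\sigma_n$ is the Euclidean norm of the vector with entries $\alpha_i\hat P(X_i)(Y_i-\hat Q(X_i))$. We turn this vector into $(\zeta_i)$ by three replacements. It suffices to show that each moves it by a squared distance $O_p(s^{-c}s/n)$.

First replace the residuals by $\e_i$. The squared distance is at most
\[
\max_i\{\alpha_i\hat P(X_i)^2\}\ \hn\big((\hat Q-\mu)^2\big).
\]
The second factor is $O_p(s/n)$, by \eqref{eq:rem} and the bound $\hn((\hat Q-Q_0)^2)\le(W+b)'\hat M^{-1}(W+b)$. For the first factor, let $\alpha_i^\infty$ be the weight for $B=\infty$. Given the data, $\alpha_i^2$ has mean at most $(\alpha_i^\infty)^2+\alpha_i^\infty/B$. Only a fraction $s/n$ of subsamples contain $i$, so $(\alpha_i^\infty)^2$ is at most $s/n$ times the average of $(\E_\xi w_i)^2$ over pairs $(\I,\J)$. For $g\ge0$ we have $\sum_i(\E_\xi w_i)^2g(X_i)^2\le\bar T(g)^2$, and therefore $\E\sum_i\alpha_i^2g(X_i)^2\le\V(g)$. Taking $g=|\phi|^2$ and using \eqref{eq:Vphi} gives $\max_i\alpha_i|\phi(X_i)|^2=O_p(s^{-c})$. Since $\hat P^2\le O_p(\Lambda)|\phi|^2$, the first factor is $O_p(s^{-c})$.

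Next replace $\hat P$ by $P_*$. By \eqref{eq:maxw}, \eqref{eq:phi} and \eqref{eq:M}, the squared distance is at most
\[
(\max_i\alpha_i)\,|e|^2\,\|\hat M^{-1}-I\|^2\,\hn(|\phi|^2\e^2)=O_p(s^{-c}s/n).
\]

Last, replace $\alpha_i$ by $K(X_i)/n$. Given $Z_i$, the weight $\alpha_i^\infty$ is $s/n$ times a $U$-statistic of order $s-1$ in the other observations. Its kernel lies in $[0,1]$ and has mean $K(X_i)/s$. By (H),
\[
\E\big[(\alpha_i-K(X_i)/n)^2\mid Z_i\big]\le\Big(\frac{s^2}{n^2}+\frac1B\Big)\frac{K(X_i)}n .
\]
The expected squared distance is thus at most $(s^2/n^2+1/B)\,\nu(P_*^2\e^2)\le s^{-c}s/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
The proofs of Theorems \ref{thm:main} and \ref{thm:ci} use only four properties of the trees: honesty, symmetry, the fact that $L$ is a box containing $x_0$ and between $1$ and $2k-1$ of the $\I$-points, and \eqref{eq:D}. Selection preserves the first three, so it remains to prove \eqref{eq:D} with the new exponents.

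(a) Differentiating \eqref{eq:kappa} at $r=0$ gives $\kappa(r)/r\to a_0:=p\rho/(1-p+p\rho)$ as $r\to0$. Given $a<a_0$, choose $r_0$ with $\kappa(r_0)>ar_0$. By Lemma \ref{lem:diam} and Markov's inequality, on $G$ one candidate has $D>s^{-a}$ with probability at most $s^{-c}$. The selected tree therefore has $\E_\xi D^r\le s^{-ar}+s^{-cR}$. As $R\to\infty$ and $a<a_0$ is arbitrary, this is at most $s^{-a_0r+o(1)}$.

(b) Suppose that every split on the path to $x_0$ uses a coordinate with the largest $\Pi_j$. By induction, $\min_j\Pi_j\ge\omega\max_j\Pi_j$ along the path. At the leaf, $\prod_j\Pi_j\le2k/m$. The first part of Lemma \ref{lem:diam} then gives $D\le s^{-1/d+o(1)}$ on $G$, which proves the last statement of the corollary. Under Assumption \ref{as:reg}, a candidate follows this rule with probability at least $p^{(\log s)/A}=s^{-\log p/\log(1-\omega)}$. For $R$ as in (b), all candidates fail to do so with probability at most $\exp(-\log^2s)$. Hence $\E_\xi D^r\le s^{-r/d+o(1)}$ on $G$.
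\end{proof}

\end{document}
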